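# A Homogeneous Model for Monotone Variational Inequalities over Hyperbolic Space: Minty's Theorem and Optimal Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homogeneous model for monotone complementarity problems, read on the determinant-one slice of the second-order cone, identifies monotone vector fields on hyperbolic space with Euclidean monotone operators on the open unit ball. Starting from this, we prove the following. (a) On a Hadamard manifold of finite dimension at least two, Minty's surjectivity theorem holds for all maximal monotone vector fields if and only if the curvature is constant. (b) On the interior of a symmetric cone with its invariant metric, it therefore holds only for the orthant. (c) A monotone variational inequality with a field bounded by one, on a closed convex subset of a hyperbolic ball of radius $r$, can be solved to weak gap $\varepsilon r$ with $O((1+r)/\varepsilon^2)$ evaluations in any dimension. (d) For small $\varepsilon$ and large dimension, this order is optimal among deterministic and randomized algorithms, even for minimizing Lipschitz geodesically convex functions. This gives the lower bound that Criscitiello and Boumal conjectured for that class.

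2020 Mathematics Subject Classification: 90C33, 47H05, 90C60, 53C20.

*Keywords:* Variational inequality, homogeneous model, symmetric cone, Hadamard manifold, maximal monotone vector field, oracle complexity.

## 1. Introduction

Let $M$ be a Hadamard manifold, i.e., a complete, simply connected smooth Riemannian manifold of nonpositive curvature, of finite dimension $n\ge2$. We write $d$ for its distance and $\log_u$ for the inverse of the exponential map at $u$. The interior of a symmetric cone, with the Hessian metric of $-\log\det$, is an example. So is the hyperbolic space $\mathbb H^n$ of curvature $-1$, which is the determinant-one slice of the second-order cone.

A *field* $A$ assigns to each $u\in M$ a possibly empty set $A(u)\subseteq T_uM$. We identify it with its graph. It is *monotone* (cf. [13, 17]) if

$$\langle v,\log_u u'\rangle+\langle v',\log_{u'}u\rangle\le0\quad\text{for all }(u,v),(u',v')\in A,\tag{1}$$

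and *maximal monotone* if, in addition, no larger field is monotone. Convexity on $M$ always means geodesic convexity. For a closed convex set $X\subseteq M$, the variational inequality is

$$\text{(VI)}\qquad\text{Find }u\in X,\ v\in A(u)\quad\text{subject to}\quad\langle v,\log_uu'\rangle\ge0\ \text{ for all }u'\in X.$$

In a Euclidean space, with $X$ the product of a symmetric cone and $\Re^m$, this is the mixed complementarity problem of Lin and Yoshise [14]. Following [1, 21], they replace a monotone map $\psi$ by

$$\psi_{\rm H}(x,\tau):=\big(\tau\psi(x/\tau),\ -\psi(x/\tau)^Tx\big),\qquad\tau>0,\tag{2}$$

where we let $x$ include the free variables. The map $\psi_{\rm H}$ is monotone and orthogonal to its argument [14, Theorem 3.1(i), Proposition 4.2(i)]. Their aim is a theory that needs no regularity assumption.

In this paper, we read (2) on the hyperboloid $\tau^2-|x|^2=1$ in place of the plane $\tau=1$. There the orthogonality becomes tangency, and the monotonicity becomes (1). This leads to answers to two basic questions on curved spaces.

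The first question is whether resolvents exist. Minty's theorem [16] guarantees this for every Euclidean maximal monotone operator. On Hadamard manifolds it is known for fields defined on all of $M$ [13], while more general treatments such as [5] assume it as a separate hypothesis. We show the following.

(a) Minty's theorem holds on $M$, with no assumption on the domain of the field, if and only if $M$ has constant curvature (Theorem 4.1).

(b) On the interior of a symmetric cone, it holds if and only if the cone is an orthant (Corollary 4.3).

The second question is how much curvature costs an algorithm. We study it in the following setting, where $B(o,r)$ denotes the closed ball.

**Assumption 1.1.** *$M=\mathbb H^n$, the set $X$ is closed and convex, and $o\in X\subseteq B(o,r)$ with $r>0$. The field $A$ is monotone, has domain $X$, and satisfies $\|v\|\le1$ for all $(u,v)\in A$.*

**Definition 1.2.** *A point $\bar u\in X$ is an $\varepsilon$-solution if*

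$$\operatorname{gap}(\bar u):=\sup\{\langle v,\log_u\bar u\rangle:(u,v)\in A\}\le\varepsilon r.$$

*An algorithm is given $X,o,r,\varepsilon$. A query at $u\in X$ returns an element of $A(u)$, and only queries are counted.*

If $A=\partial f$ on $X$ for a convex function $f$, then $\operatorname{gap}(\bar u)\le f(\bar u)-\min_Xf$. Under Assumption 1.1, we prove:

(c) For $0<\varepsilon\le1$, an $\varepsilon$-solution can be found with $O((1+r)/\varepsilon^2)$ queries (Theorem 5.1).

(d) For small $\varepsilon$ and large $n$, every deterministic or randomized algorithm needs $\Omega((1+r)/\varepsilon^2)$ queries on $X=B(o,r)$. This holds even if $A=\partial f$ and the values of $f$ are also returned (Theorem 5.2).

Put $\zeta:=1+r$. For Lipschitz convex minimization, the subgradient method takes $O(\zeta/\varepsilon^2)$ queries [22]. Building on [9], Criscitiello and Boumal [6] proved a deterministic lower bound of order $\zeta+1/(\zeta\varepsilon)^2$, up to logarithms. It is the best earlier bound known to us. They conjectured that $\zeta/\varepsilon^2$ is the true order, and proved this for a restricted class of methods. Statement (d) removes the restriction. Earlier rates for monotone fields, such as those in [10], assume Lipschitz continuity of the field, whereas (c) needs no continuity.

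The identity behind our reduction is classical in rigidity theory, where it is the infinitesimal Pogorelov map [11, 19]. Extension theorems related to the positive half of (a) appear in [20] for nonexpansive maps and in [7] for vector fields on $\mathbb H^2$. The negative half is close in spirit to Berger's metric characterization of constant curvature [2]. The projective chart was used for smooth convex minimization in [15].

Sec. 2 collects standard facts. Sec. 3 gives the reduction, and Sec. 4 proves (a) and (b). Sec. 5 treats (c) and (d), with the proof of (d) in the Appendix.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm. The following facts can be found in [3, Chapter II].

**Proposition 2.1.** *For set-valued operators on $\Re^n$, the following hold.*

(i) *A monotone operator with domain in a nonempty closed convex set $C$ has a maximal monotone extension with domain in $C$.*

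(ii) *A maximal monotone operator with bounded domain is surjective.*

(iii) *If $T,T'$ are maximal monotone and $\operatorname{dom}T$ meets $\operatorname{int}\operatorname{dom}T'$, then $T+T'$ is maximal monotone.*

(iv) *The subdifferential of a closed proper convex function is maximal monotone.*

For tangent vectors $a,b$ at one point, let $R(a,b)$ be the sectional curvature of their plane multiplied by $\|a\|^2\|b\|^2-\langle a,b\rangle^2$. It is zero if they are dependent. The next facts are standard (cf. [4]). The last one follows from the expansion of the metric in normal coordinates.

**Proposition 2.2.** *On a Hadamard manifold, the following hold.*

(i) *The function $d^2$ is smooth, and the gradient of $d(\cdot,c)^2$ at $u$ is $-2\log_uc$.*

(ii) *$d(a,c)\ge\|\log_ua-\log_uc\|$ for all points $u,a,c$.*

(iii) *If $\sum_i\log_mu_i=0$, then $m$ lies in every closed convex set containing all the $u_i$.*

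(iv) *Locally uniformly in $m$ and in $a,b\in T_mM$,*

$$d(\exp_msa,\exp_msb)^2=s^2\|a-b\|^2-\tfrac13s^4R(a,b)+O(s^5).$$

## 3. A Homogeneous Model for the VI

We treat the hemisphere along with $\mathbb H^n$, using the same definitions. For $\sigma=\pm1$ and $u=(x,\tau)$, $u'=(x',\tau')$ in $\Re^n\times\Re$, put

$$[u,u']:=x^Tx'+\sigma\tau\tau',\qquad M_\sigma:=\{u:[u,u]=\sigma,\ \tau>0\}.$$

Then $M_{-1}=\mathbb H^n$, and $M_1$ is the open hemisphere. The tangent space at $u$ is $\{v:[v,u]=0\}$, with inner product $[\cdot,\cdot]$. To $u=(x,\tau)$ and a tangent vector $v=(v_x,v_\tau)$ we assign

$$p:=x/\tau,\qquad y:=v_x/\tau.\tag{3}$$

The point $p$ ranges over $\Omega$, which is the open unit ball if $\sigma=-1$ and $\Re^n$ if $\sigma=1$. Tangency means $\sigma v_\tau=-y^Tx$, so $v\mapsto y$ is a linear bijection. The covector $[v,\cdot]$ equals $(\tau y,-y^Tx)$, which is exactly (2) with $y=\psi(p)$. Let $T_A$ be the operator on $\Omega$ obtained from a field $A$ by (3).

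**Theorem 3.1.**

(i) *Let $d=d(u,u')$, and let $\operatorname{sn}$ denote $\sinh$ if $\sigma=-1$ and $\sin$ if $\sigma=1$. Then, with $d/\operatorname{sn}d:=1$ at $d=0$,*

$$\langle v,\log_uu'\rangle=\frac{\tau\tau'd}{\operatorname{sn}d}\;y^T(p'-p).\tag{4}$$

(ii) *$A$ is monotone if and only if $T_A$ is. Convex sets correspond to convex sets, and solutions of the VI correspond to solutions of the Euclidean variational inequality for $T_A$.*

(iii) *$A$ is maximal monotone if and only if $T_A$ is the restriction to $\Omega$ of a maximal monotone operator on $\Re^n$ whose domain meets $\Omega$.*

(iv) *If $\sigma=-1$, then $|y|\le\|v\|$.*

*Proof.* (i) The vector $\log_uu'$ equals $(d/\operatorname{sn}d)\,u'$ plus a multiple of $u$. Moreover, $[v,u]=0$ and

$$[v,u']=\tau y^Tx'-\tau'y^Tx=\tau\tau'y^T(p'-p).$$

(ii) The factor in (4) is positive and symmetric in $u,u'$. Hence the left side of (1) is a negative multiple of $(y-y')^T(p-p')$. Geodesics are sections of $M_\sigma$ by planes through the origin, so (3) maps geodesic segments to straight segments. The claim on solutions follows from (4).

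(iii) Let $A$ be maximal monotone, and extend $T_A$ to a maximal monotone operator $T$. By (ii), the restriction of $T$ to $\Omega$ cannot be larger than $T_A$.

Conversely, let $T$ be maximal monotone with domain meeting $\Omega$. Let $(p,y)$, with $p\in\Omega$, be monotonically related to $T|_\Omega$. Choose a closed ball $C\subset\Omega$ whose interior contains $p$ and meets $\operatorname{dom}T$, and let $N_C$ be its normal cone operator. Then $(p,y)$ is monotonically related to $T+N_C$, which is maximal by Proposition 2.1. Thus $y\in T(p)+N_C(p)=T(p)$.

(iv) We have $\|v\|^2=|v_x|^2-(v_x^Tp)^2\ge(1-|p|^2)|v_x|^2=|y|^2$. ∎

Any $c\in\mathbb H^n$ can be moved to $(0,1)$ by an isometry. We call the resulting coordinates (3) the *chart centered at $c$*. In this chart,

$$\tau=\cosh d(c,u),\qquad|p|=\tanh d(c,u),\qquad\cosh d(u,u')=\tau\tau'(1-p^Tp').\tag{5}$$

**Theorem 3.2.** *Let $A$ be a maximal monotone field on $\mathbb H^n$. For every $c\in\mathbb H^n$ and $\lambda>0$, there is a point $u$ with $\log_uc\in\lambda A(u)$.*

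*Proof.* Use the chart centered at $c$, and write $T_A=T|_\Omega$ as in Theorem 3.1(iii). With $d=d(u,c)$, we have

$$-\log_uc=\frac d{\sinh d}\big((\cosh d)\,u-c\big).$$

By (3), this vector becomes $\operatorname{artanh}(|p|)\,p/|p|$, read as $0$ at $p=0$. This is the gradient of

$$h(p):=\tfrac12(1+|p|)\log(1+|p|)+\tfrac12(1-|p|)\log(1-|p|).$$

Set $h=+\infty$ outside the closed unit ball. Then $h$ is closed and convex, and $\operatorname{dom}\partial h=\Omega$, because the radial slope tends to infinity at the boundary. By Proposition 2.1, $\lambda T+\partial h$ is maximal monotone with bounded domain. Hence it has a zero, which lies in $\Omega$ and gives the required $u$. ∎

## 4. A Necessary and Sufficient Condition on the Manifold $M$

We now show that neither the reduction nor Minty's theorem extends to any Hadamard manifold of nonconstant curvature.

**Theorem 4.1.** *For a Hadamard manifold $M$ of dimension $n\ge2$, the following are equivalent.*

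(i) *$M$ has constant sectional curvature.*

(ii) *For every maximal monotone field $A$, every $c\in M$ and every $\lambda>0$, there is a point $u$ with $\log_uc\in\lambda A(u)$.*

(iii) *The domain of every maximal monotone field has convex closure.*

(iv) *Every finite monotone set extends to a monotone field with domain $M$.*

(v) *There are a map $\pi:M\to\Re^n$ and bijections $\Lambda_u:T_uM\to\Re^n$ such that two pairs $(u,v),(u',v')$ satisfy the inequality in* (1) *if and only if*

$$(\Lambda_uv-\Lambda_{u'}v')^T(\pi(u)-\pi(u'))\ge0.$$

The obstruction comes from the following lemma.

**Lemma 4.2.** *Suppose that* (iii) *or* (iv) *holds. Let $\{(u_i,v_i)\}_{i=0}^n$ be monotone. Let $m$ be a point such that the vectors $\log_mu_i$ are affinely independent and sum to zero. Then*

$$\sum_{i=0}^n\langle v_i,\log_{u_i}m\rangle\le0.$$

*Proof.* Some monotone extension contains pairs $(m_j,w_j)$ with $m_j\to m$. Under (iv) this is immediate. Under (iii), take a maximal extension and use Proposition 2.2(iii).

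For large $j$, let $\alpha_{ij}$ be the barycentric coordinates of $0$ with respect to the vectors $\log_{m_j}u_i$. They tend to $1/(n+1)$, so they are eventually positive. Multiply

$$\langle v_i,\log_{u_i}m_j\rangle+\langle w_j,\log_{m_j}u_i\rangle\le0$$

by $\alpha_{ij}$ and sum over $i$. The terms containing $w_j$ cancel. Now let $j\to\infty$. ∎

*Proof of Theorem 4.1.* (i) ⇒ (ii), (v). Up to a scaling of the metric, which affects none of the statements, $M$ is $\Re^n$ or $\mathbb H^n$. In the first case, (ii) is Minty's theorem and (v) is trivial. In the second case, use Theorems 3.1 and 3.2.

(v) ⇒ (iv). Map the finite set to a Euclidean monotone set. By Proposition 2.1(i) and (ii), its inverse has a surjective monotone extension. So the set itself has a monotone extension $T$ with domain $\Re^n$. Put $A(u):=\Lambda_u^{-1}T(\pi(u))$.

(ii) ⇒ (iii). Let $(a,v_a),(b,v_b)\in A$, and let $c$ lie on the segment from $a$ to $b$. Choose $u_\lambda$ with $\log_{u_\lambda}c\in\lambda A(u_\lambda)$. By (1) and Proposition 2.2(ii),

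$$d(c,a)^2\ge d(u_\lambda,c)^2+d(u_\lambda,a)^2-2\lambda\|v_a\|\,d(u_\lambda,a).$$

Thus $u_\lambda$ stays bounded as $\lambda\to0$. Any accumulation point $u$ satisfies $d(c,a)^2\ge d(u,c)^2+d(u,a)^2$, and likewise for $b$. If $u\ne c$, then $d(a,u)+d(u,b)<d(a,b)$, which is impossible. Hence $c$ lies in the closure of $\operatorname{dom}A$. Segments depend continuously on their endpoints, so this closure is convex.

(iii) or (iv) ⇒ (i). We move a small simplex through $M$, keeping its edge lengths fixed. Let $F_t:\Re^n\to T_{m_t}M$, $t\in[0,1]$, be a smooth path of orthonormal frames, and put $R_t(a,b):=R(F_ta,F_tb)$. Let $a_0,\dots,a_n\in\Re^n$ be affinely independent with sum zero. For a symmetric matrix $P$, consider the points $u_i:=\exp_{m_t}(sF_tPa_i)$ and the equations

$$s^{-2}d(u_i,u_j)^2=|a_i-a_j|^2\qquad(0\le i<j\le n).\tag{6}$$

The left sides extend smoothly to $s=0$, where they equal $|P(a_i-a_j)|^2$. There are $n(n+1)/2$ equations in as many unknowns. At $s=0$ and $P=I$, the derivative in $P$ is invertible, since a quadratic form vanishing on all edges of a simplex is zero. By the implicit function theorem and compactness, (6) has a smooth solution $P(s,t)$ for small $s$ and all $t$, with $P(0,t)=I$.

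Fix a small $s>0$, and let a dot denote $\partial/\partial t$. The distances $d(u_i,u_j)$ do not depend on $t$. By Proposition 2.2(i), both $\{(u_i,\dot u_i)\}$ and $\{(u_i,-\dot u_i)\}$ satisfy (1) with equality. Lemma 4.2 therefore gives $\sum_i\langle\dot u_i,\log_{u_i}m_t\rangle=0$. We also have $\sum_i\log_{m_t}u_i=0$. Hence

$$W:=\sum_id(m_t,u_i)^2=s^2\sum_i|Pa_i|^2=\frac{s^2}{n+1}\sum_{i<j}|Pa_i-Pa_j|^2$$

has zero derivative in $t$. On the other hand, (6) and Proposition 2.2(iv) give

$$(n+1)W=s^2\sum_{i<j}|a_i-a_j|^2+\frac{s^4}3\sum_{i<j}R_t(a_i,a_j)+O(s^5).$$

So $\sum_{i<j}R_t(a_i,a_j)$ is independent of $t$. By continuity, this holds for all $a_0,\dots,a_n$ with sum zero.

Take $a_0,a_1$ orthonormal, $a_2=-a_0-a_1$, and the remaining vectors zero. The sum is then three times the sectional curvature of the plane spanned by $F_ta_0$ and $F_ta_1$. Any two tangent planes of $M$ are joined by such a path, so the curvature is constant. ∎

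**Corollary 4.3.** *Let $K$ be a symmetric cone of dimension at least two, and give $\operatorname{int}K$ the Hessian metric of $-\log\det$. The statements of Theorem* 4.1 *hold on $\operatorname{int}K$ if and only if $K$ is linearly isomorphic to an orthant.*

*Proof.* Let $(V,\circ)$ be the Euclidean Jordan algebra of $K$, with identity $e$, and put $L(a)b:=a\circ b$. The interior of $K$ is a symmetric space (cf. [8]). Its curvature operator at $e$ on the pair $(a,b)$ is a fixed nonzero multiple of $L(a)L(b)-L(b)L(a)$. Planes containing $e$ are flat, so the curvature is constant if and only if all the $L(a)$ commute. This means that $V$ is associative, i.e., a direct sum of copies of $\Re$. ∎

In particular, Minty's theorem fails on the positive definite matrices of every order at least two. By Theorem 4.1, it also fails on $\mathbb H^n\times\Re^m$ for $m\ge1$.

## 5. Oracle Complexity of the VI over $\mathbb H^n$

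Suppose that Assumption 1.1 holds. In every chart, $T_A$ is monotone and bounded by one, so the Euclidean projection method with averaging [18] applies. However, the factor in (4) can be exponentially large in $r$. We control it by recentering the chart projectively, an idea that goes back to Karmarkar [12].

Put $J:=\lceil144/\varepsilon^2\rceil$, $\theta:=\tanh2r$ and $\beta:=\theta/(4\sqrt J)$. Start with $c:=o$.

*Step 1.* Let $X_c$ be the image of $X$ in the chart centered at $c$, and let $\Pi$ be the Euclidean projection onto $X_c$. Put $p_0:=0$.

*Step 2.* For $t=0,\dots,J-1$, query $y_t\in T_A(p_t)$ and put $p_{t+1}:=\Pi(p_t-\beta y_t)$. As soon as $|p_{t+1}|\ge1/2$, replace $c$ by the point with coordinate $p_{t+1}/2$ and return to Step 1.

*Step 3.* Output the point $\bar u$ with coordinate $\bar p:=\frac1J\sum_{t<J}p_t$.

**Theorem 5.1.** *Under Assumption* 1.1, *the algorithm outputs an $\varepsilon$-solution after at most*

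$$(1+96\log\cosh r)\,\lceil144/\varepsilon^2\rceil$$

*queries. For $0<\varepsilon\le1$, this is $O((1+r)/\varepsilon^2)$.*

*Proof.* Each center lies in $X$. So $X_c$ is compact and convex, contains $0$, and lies in the Euclidean ball of radius $\theta$. For $p\in X_c$, Theorem 3.1(iv) gives

$$|p_{t+1}-p|^2\le|p_t-p|^2-2\beta y_t^T(p_t-p)+\beta^2.\tag{7}$$

We first count the restarts. By Proposition 2.1(i) and (ii), some monotone extension of $T_A$ has a zero in $X_o$. By (4), the corresponding point $u^*\in X$ satisfies $\langle v,\log_uu^*\rangle\le0$ for all $(u,v)\in A$. Hence, in every chart, its coordinate $p^*$ satisfies $y_t^T(p_t-p^*)\ge0$. Summing (7) yields

$$2p_t^Tp^*\ge|p_t|^2-J\beta^2\ge|p_t|^2-\tfrac1{16}.$$

Suppose that the center moves to $c'$ with coordinate $p_t/2$, and put $s:=|p_t|^2/4\in[\frac1{16},\frac14)$. By (5),

$$\frac{\cosh^2d(c',u^*)}{\cosh^2d(c,u^*)}=\frac{(1-p_t^Tp^*/2)^2}{1-s}\le\frac{(1-3s/4)^2}{1-s}\le1-\frac s3\le1-\frac1{48}.$$

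Each restart thus lowers $\log\cosh d(c,u^*)$ by at least $1/96$. There are at most $96\log\cosh r$ restarts.

Now consider the last pass. Let $(u,v)\in A$ have coordinates $(p,y)$. By monotonicity and (7),

$$y^T(\bar p-p)\le\frac1J\sum_{t<J}y_t^T(p_t-p)\le\frac{\theta^2}{2\beta J}+\frac\beta2\le\frac{3\theta}{\sqrt J}.$$

Since $|\bar p|\le1/2$, we have $\bar\tau\le2/\sqrt3$ and $e^{d(c,\bar u)}\le\sqrt3$. With $d:=d(u,\bar u)\le2r$, the triangle inequality gives $\tau\le\sqrt3\cosh d$. So the factor in (4) is at most $2d\coth d\le4r/\theta$. Therefore

$$\langle v,\log_u\bar u\rangle\le12r/\sqrt J\le\varepsilon r.\qquad∎$$

The next theorem shows that the factor $1+r$ cannot be avoided. Its proof is given in the Appendix.

**Theorem 5.2.** *There are absolute constants $c_0,\varepsilon_0>0$ with the following property. Let $r>0$, $0<\varepsilon\le\varepsilon_0$ and $X=B(o,r)$. Consider the $1$-Lipschitz convex functions $f$ on $\mathbb H^n$ that attain their global minimum in $X$, with $A=\partial f$ on $X$. Let a query at $u$ return $f(u)$ and the subgradient of least norm.*

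(i) *If $n\ge(1+r)/\varepsilon^2$, then for every deterministic algorithm making at most $c_0(1+r)/\varepsilon^2$ queries, there is such an $f$ for which the output satisfies*

$$f(\bar u)-\min f\ge\operatorname{gap}(\bar u)>\varepsilon r.$$

(ii) *If $n$ is sufficiently large in terms of $r$ and $\varepsilon$, the same holds for every randomized algorithm with this query bound, with probability greater than $1/2$.*

For $r\ge4$, the proof of (i) also allows queries and outputs outside $X$. Table 1 summarizes the bounds. We do not determine the optimal order in fixed dimension, or for Lipschitz continuous fields.

*Table 1.* Query bounds for small $\varepsilon$ and large $n$, with $\zeta=1+r$

| Problem | Upper bound | Lower bound in [6], up to logarithms | Lower bound here |
|---|---|---|---|
| Lipschitz convex minimization | $\zeta/\varepsilon^2$ [22] | $\zeta+1/(\zeta\varepsilon)^2$ | $\zeta/\varepsilon^2$ |
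| Bounded monotone VI | $\zeta/\varepsilon^2$ (Theorem 5.1) | not treated | $\zeta/\varepsilon^2$ |

## Appendix

### A. Two Lemmas

We use the half-space model $\mathbb H^n=\{(z,\eta):z\in\Re^{n-1},\ \eta>0\}$, with metric $(|dz|^2+d\eta^2)/\eta^2$ and $o=(0,1)$. The functions $1/\eta$ and $z/\eta$ are linear in the hyperboloid coordinates, so $Q(z)/\eta$ is a homogenization of $Q$. We use it to turn exponentially accurate Euclidean minimization into coarse hyperbolic minimization.

For $G\ge1$, define $\Psi$ on $[0,\infty)$ by

$$\Psi(0)=0,\qquad\Psi'(w)=144\min\{w,1\}\,\vartheta(w),\qquad\vartheta(w):=\frac G{\sqrt{G^2+w^2}}.$$

**Lemma A.1.** *Let $Q\ge0$ be convex and $(G/2)$-Lipschitz on $\Re^{n-1}$. Suppose that $Q^2-|z|^2/24$ is convex. Then*

$$F_Q(z,\eta):=\log\eta+\Psi(Q(z)/\eta)$$

*is convex and $(1+144G)$-Lipschitz on $\mathbb H^n$.*

*Proof.* Replace $Q$ by the square root of a mollification of $Q^2$. This function is smooth and positive. It satisfies the same hypotheses, by Minkowski's inequality, and it converges to $Q$ as the mollifier shrinks. So we may assume that $Q$ is smooth and positive. Writing $Q'$ and $Q''$ for its derivatives in a direction $a$, we have

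$$Q''\ge0,\qquad|Q'|\le G|a|/2,\qquad QQ''+Q'^2\ge|a|^2/24.$$

The tangent vector $Z=\eta(a,b)$ has squared norm $|a|^2+b^2$. For a smooth function $g$, the Riemannian Hessian is

$$\operatorname{Hess}g(Z,Z)=D^2g(Z,Z)+2b\,dg(Z)-\eta\,\partial_\eta g\,(|a|^2+b^2).$$

With $w:=Q/\eta$, this gives

$$\operatorname{Hess}\log\eta=-|a|^2,\qquad dw=Q'-wb,\qquad\operatorname{Hess}w=\eta Q''+w(|a|^2+b^2).\tag{8}$$

Hence

$$\operatorname{Hess}F_Q=-|a|^2+\Psi'(w)\big(\eta Q''+w|a|^2+wb^2\big)+\Psi''(w)(Q'-wb)^2.$$

If $w\le1$, then $\Psi'=144w\vartheta$ and $\Psi''=144\vartheta^3$, where $\vartheta\ge\vartheta^3\ge1/3$. Thus

$$\begin{aligned}\operatorname{Hess}F_Q&\ge-|a|^2+48\big(QQ''+w^2b^2+(Q'-wb)^2\big)\\&\ge-|a|^2+24(QQ''+Q'^2)\ge0.\end{aligned}$$

If $w\ge1$, then $\Psi''=-w\Psi'/(G^2+w^2)$ and $w\Psi'\ge144/\sqrt2$. By the Cauchy–Schwarz inequality,

$$(Q'-wb)^2\le(G^2+w^2)(|a|^2/4+b^2).$$

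Thus $\operatorname{Hess}F_Q\ge(-1+\frac34w\Psi')|a|^2\ge0$.

At $w=1$, these estimates hold with the one-sided values of $\Psi''$. Along each geodesic, $F_Q$ has a locally Lipschitz derivative and a nonnegative second derivative almost everywhere. So it is convex. Finally,

$$\|\nabla F_Q\|\le1+\Psi'(w)\sqrt{G^2+w^2}\le1+144G.\qquad∎$$

Next we build a function $Q$ that reveals one direction per query. Let $k\ge2$ and $N\ge1$ be integers, and let $e_1,\dots,e_{N+1}\in\Re^{n-1}$ be orthonormal. Let $P_m$ be the orthogonal projection onto the span of $e_{m+1},\dots,e_{N+1}$. Put

$$\rho_i:=(1-1/k)^{i/2},\qquad\xi^{(i)}:=\sum_{j=1}^i\frac{\rho_{j-1}}{\sqrt k}e_j,\qquad\xi:=\xi^{(N)}+\rho_Ne_{N+1}.$$

Then $|\xi-\xi^{(i)}|=\rho_i$ for $0\le i\le N$. In particular, $|\xi|=1$. For $1\le i\le N$, define the following functions of $z$:

$$E_i:=\sqrt{|z-\xi^{(i)}|^2+\rho_i^2},\qquad C_i:=\big|\sqrt k\,e_i^Tz-\rho_{i-1}\big|,\qquad D_i:=\max_{j\le i}C_j,$$

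$$S_i:=\sqrt{E_i^2+(E_i+D_i+6C_i)^2},\qquad Q_i:=S_i-3\rho_{i-1}.$$

The function $Q_i$ depends on the frame only through $e_1,\dots,e_i$. With $E:=|z-\xi|$, put

$$Q_*:=\sqrt{E^2+(E+D_N)^2},\qquad Q:=\max\{Q_*,Q_1,\dots,Q_N\}.$$

**Lemma A.2.**

(i) *$Q(\xi)=0$, and $Q$ satisfies the hypotheses of Lemma* A.1 *with $G=18\sqrt k$.*

(ii) *Let $\delta:=(\rho_{N-1}-\rho_N)/(20\sqrt k)$. If $0\le m<N$ and $|P_mz|\le\delta$, then $Q=\max\{0,Q_1,\dots,Q_{m+1}\}$ near $z$.*

*Proof.* (i) The functions $S_i$ and $Q_*$ are Euclidean norms of pairs of nonnegative convex functions. Hence they are convex, and they are $9\sqrt k$-Lipschitz. The functions $S_i^2-|z|^2$ and $Q_*^2-|z|^2$ are convex as well.

We have $E_i\le E+\sqrt2\rho_i$ and $C_i,D_i\le D_N$. So $S_i\le7Q_*+2\rho_i$, and

$$Q_i\le7Q_*-\rho_{i-1}.\tag{9}$$

In particular, $Q(\xi)=0$.

It remains to show that $Q^2-|z|^2/24$ is convex. A continuous function is convex if, near each point, it has a convex minorant that agrees with it at that point. Where $Q=Q_*$, we use $Q_*^2-|z|^2/24$.

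Where $Q=Q_i$, inequality (9) gives $0<\rho_{i-1}\le6Q_i$, and so $S_i\le19Q_i$. Thus $Q_i>S_i/24$ nearby. The function $t\mapsto(t-3\rho_{i-1})^2-t^2/24$ is convex, and it is increasing where $t-3\rho_{i-1}>t/24$. Therefore

$$Q_i^2-\tfrac1{24}|z|^2=\big(Q_i^2-\tfrac1{24}S_i^2\big)+\tfrac1{24}\big(S_i^2-|z|^2\big)$$

is a local convex minorant of the required kind.

(ii) Suppose first that $P_mz=0$. For $m<i\le N$, we then have $E_i=E$, $C_i=\rho_{i-1}$ and $D_i=D_N$. Hence $Q_i=\varphi(\rho_{i-1})$ and $Q_*=\varphi(0)$, where

$$\varphi(t):=\sqrt{E^2+(E+D_N+6t)^2}-3t,\qquad\varphi'(t)\ge6/\sqrt2-3>1\quad(t\ge0).$$

So $Q_{m+1}$ exceeds each of $Q_{m+2},\dots,Q_N,Q_*$ by at least $\rho_m-\rho_{m+1}\ge20\sqrt k\,\delta$. These differences are $18\sqrt k$-Lipschitz. They therefore stay positive near every $z$ with $|P_mz|\le\delta$. ∎

### B. Proof of Theorem 5.2

Fix an integer $k\ge2$. Put $N:=\lfloor rk/4\rfloor$ if $r\ge4$, and $N:=k$ otherwise. For each orthonormal frame $e_1,\dots,e_{N+1}$, we construct a function $f$ in the class of the theorem with the two properties below. Here $\delta>0$ depends only on $r$ and $k$, and $c_1\in(0,1]$ is an absolute constant.

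(P1) For $0\le m<N$, there is a function $f_{m+1}$, depending on the frame only through $e_1,\dots,e_{m+1}$, such that $f=f_{m+1}$ near every $(z,\eta)$ with $|P_mz|\le\delta$.

(P2) If $u=(z,\eta)\in X$ and $|P_{N-1}z|\le\delta$, then $\operatorname{gap}(u)\ge c_1r/\sqrt k$.

*The case $r\ge4$.* Take $Q$ and $\delta$ from Lemma A.2, and put

$$f:=\frac{\max\{F_Q,\,1-r\}}{2600\sqrt k}.$$

By Lemmas A.1 and A.2, $f$ is convex and $1$-Lipschitz, and (P1) holds.

Let $\eta_0:=e^{1-r}$ and $u^*:=(\xi,\eta_0)$. Then $d(o,u^*)\le|\xi|+(r-1)=r$ and $F_Q(u^*)=1-r$. So $u^*\in X$ is a global minimizer of $f$. Since $\Psi(w)=O(w^2)$ near zero, the gradient of $F_Q$ at $u^*$ is the upward unit vector $v$. Thus $v/(2600\sqrt k)\in\partial f(u^*)$.

Let $u=(z,\eta)$ satisfy $|P_{N-1}z|\le\delta$. Then

$$|z-\xi|\ge\rho_{N-1}-\delta\ge\rho_N\ge e^{-N/k}\ge e^{-r/4}\ge e^{r/2}\eta_0.$$

Put $d:=d(u^*,u)$, and let $\alpha$ be the angle between $v$ and $\log_{u^*}u$. By (8), the function $1/\eta$ equals its own second derivative along unit-speed geodesics. Together with the distance formula, this gives

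$$\frac{\eta_0}\eta=\cosh d-\sinh d\cos\alpha,\qquad\cosh d=\frac{|z-\xi|^2+\eta^2+\eta_0^2}{2\eta\eta_0}.$$

The second equation gives $\cosh d\ge|z-\xi|/\eta_0\ge e^{r/2}$, so $d\ge r/2$. It also gives $\eta_0/\eta\le2e^{-r}\cosh d\le\frac12\cosh d$. The first equation then gives $\cos\alpha\ge1/2$. Hence $\langle v,\log_{u^*}u\rangle\ge r/4$, which proves (P2).

*The case $r<4$.* Fix numbers $r/\sqrt k\ge b_1>\dots>b_N\ge r/(2\sqrt k)$. Let $\delta$ be one third of the smallest of $b_N$ and the differences $b_i-b_{i+1}$. Put

$$f(z,\eta):=\max_{i\le N}\ \operatorname{arsinh}\frac{\max\{b_i-e_i^Tz,\,0\}}\eta.$$

The $i$th term is the distance to the convex half-space $\{e_i^Tz\ge b_i\}$. So $f$ is convex and $1$-Lipschitz. Property (P1) holds with the maximum over $i\le m+1$.

The function vanishes at $u^*:=(\sum_ib_ie_i,1)\in X$. The outward unit normal $v:=(-e_N,0)$ is a subgradient there. Applying (8) to the affine function $b_N-e_N^Tz$, we obtain

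$$\langle v,\log_{u^*}u\rangle=\frac d{\sinh d}\cdot\frac{b_N-e_N^Tz}\eta,\qquad d:=d(u^*,u).$$

For $u$ as in (P2), we have $d\le8$, $\eta\le e^4$ and $b_N-e_N^Tz\ge r/(3\sqrt k)$. This proves (P2).

*Choice of the frame.* The rest is the resisting-oracle argument of [18], with its usual random-rotation variant. Put

$$\varepsilon_0:=c_1/4,\qquad k:=\lfloor c_1^2/(4\varepsilon^2)\rfloor\ge4.$$

Then the gap in (P2) is at least $2\varepsilon r$. Moreover, for an absolute constant $c_0>0$,

$$N-1\ge c_0(1+r)/\varepsilon^2,\qquad2N+2\le(1+r)/\varepsilon^2.$$

We may assume that the algorithm queries $u_1,\dots,u_{N-1}$ and outputs $u_N$. Write $u_t=(z_t,\eta_t)$.

Simulate the algorithm by answering the $t$th query from $f_t$. If $f_t$ is not convex near $u_t$, give a fixed default answer. In this simulation, $u_t$ depends only on $e_1,\dots,e_{t-1}$ and the random seed. Suppose that

$$|P_{t-1}z_t|\le\delta\qquad(t=1,\dots,N).\tag{10}$$

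The answer to a query depends only on the function near the queried point. So, by (P1) and induction, the simulation is the true run on $f$. By (P2), its output has gap greater than $\varepsilon r$.

(i) Choose each $e_t$, $t\le N$, orthogonal to $e_1,\dots,e_{t-1}$ and $z_1,\dots,z_t$. Choose $e_{N+1}$ orthogonal to all of these vectors. This is possible because $n-1\ge2N+1$, and it makes (10) hold.

(ii) Choose the frame uniformly at random. Points of $X$ satisfy $|z|\le\sinh r$. Given the seed and $e_1,\dots,e_{t-1}$, each later frame vector is uniform on the unit sphere of a subspace of dimension $n-t$. Hence

$$\mathbb E\,|P_{t-1}z_t|^2\le\frac{(N+1)\sinh^2r}{n-N}.$$

By Markov's inequality and a union bound, (10) holds with probability at least $3/4$ when $n$ is large. Averaging over the frame, we find a fixed frame for which the algorithm fails with probability at least $3/4$. ∎
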